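# Local search for single row facility layout in $o(n^2)$ expected amortized time per iteration

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Single row facility layout; Local search; Data structures

**Abstract.** The fastest known procedures for finding a best insertion or a best pairwise interchange in the single row facility layout problem (SRFLP) spend quadratic time on every iteration of a local search. We give exact randomized procedures that are asymptotically faster. After a one-time cost of $n^{2+o(1)}$, a best insertion is found in expected amortized time $n^2/2^{\Omega(\sqrt{\log n})}$, for arbitrary flows, lengths and asymmetric clearances. The same bound holds for interchanges when the clearances take a bounded number of values, as in the standard SRFLP. With unrestricted clearances, interchanges take expected amortized time $O(n^2(\log\log n/\log n)^2)$ after a one-time cost of $O(n^{2+\varepsilon})$. For equal clearances and at most $M\ge n$ nonzero flows, we explore the two neighborhoods from scratch in time $O(M\log^2 n)$ and $O(M^{2/3}n^{2/3+\varepsilon})$, respectively. The results are theoretical.

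## 1. Introduction

The *single row facility layout problem* (SRFLP) asks for the cheapest ordering of $n$ facilities on a line. The data are positive lengths $L_1,\dots,L_n$, a symmetric flow matrix $W=(w_{ij})$ with zero diagonal, and a nonnegative clearance matrix $\Gamma=(\gamma_{ij})$, which need not be symmetric. If facility $j$ directly follows facility $i$, their centers are at distance $\eta_{ij}=\lambda_i+\lambda_j+\gamma_{ij}$, where $\lambda_i=L_i/2$. One seeks a permutation $p$ minimizing

$$F(p)=\sum_{k<l}w_{p(k)p(l)}\sum_{m=k}^{l-1}\eta_{p(m)p(m+1)}.\tag{1}$$

In the standard SRFLP all clearances are equal.

The problem arises in the placement of rooms (Simmons, 1969) and machines (Heragu & Kusiak, 1988). Exact methods reach only moderate sizes (Hungerländer & Rendl, 2013), so large instances are solved by heuristics. Many of them rely on local search (LS), which repeatedly calls a neighborhood exploration (NE) procedure to find the best *insertion* of a facility at another position or the best *interchange* of two facilities.

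Kothari and Ghosh (2013) explored both neighborhoods in $O(n^3)$ time. Palubeckis (2015, Propositions 3, 5 and 7) reduced this to $O(n^2)$ for arbitrary clearances. He also argued that no asymptotically faster procedure should be expected, since (1) has quadratically many terms. Later heuristics (Cravo & Amaral, 2019; Palubeckis, 2017; Pammer & Sinnl, 2025) found better layouts, but we know of no better bound for a complete exploration. The method of Pammer and Sinnl, for example, reevaluates all insertions after each move. Faster repeated exploration is known for linear ordering (Sakuraba & Yagiura, 2010) and for 2-opt in the traveling salesman problem (de Berg, Buchin, Jansen, & Woeginger, 2016).

The purpose of this paper is to go below the quadratic bound. We consider a search of $T$ *iterations*. In each of them the NE procedure returns a best move, after which the caller performs any one insertion or interchange. The caller's choice may depend on the moves returned so far, so best-improvement LS is a special case. Let $\kappa$ be the number of distinct off-diagonal entries of $\Gamma$, and fix $\varepsilon>0$. Our procedures always return an exactly best move, with the following expected total times in place of $O(Tn^2)$.

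| Neighborhood | Clearances | Expected time for $T$ iterations | Proposition |
|---|---|---|---|
| Insertion | arbitrary | $n^2 2^{O(\sqrt{\log n})}+Tn^2/2^{\Omega(\sqrt{\log n})}$ | 11 |
| Interchange | $\kappa$ values | $\kappa^3$ times the bound above | 11 |
| Interchange | arbitrary | $O\big(n^{2+\varepsilon}+Tn^2(\log\log n/\log n)^2\big)$ | 6 |

Nothing is assumed about the density or size of the flows, or about the lengths. For the standard SRFLP, the amortized saving in both neighborhoods exceeds every power of $\log n$. If its flow matrix is also sparse, we save a power of $n$ without amortization (Proposition 12).

Several tools are borrowed. The move formulas come from the cut representation of Palubeckis (2015). Remembering expensive queries, and finding the entries they leave uncovered by an orthogonal vectors algorithm, is the idea of Larsen and Williams (2017) for Boolean matrix–vector products. We also use geometric sampling (Clarkson, 1987; Haussler & Welzl, 1987), an elimination of variables in the spirit of Fredman (1976), table lookup as in Williams (2007), and the dyadic grouping of Bentley and Saxe (1980). Our contribution is the reduction of NE to a listing problem for linear forms, together with Propositions 5 and 7–9, which make these tools applicable to forms with arbitrary coefficients.

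Section 2 gives the reduction. Sections 3 and 4 treat interchanges and insertions, and the method of Section 4 also covers interchanges with few clearance values. Section 5 deals with sparse flows, and Section 6 concludes. Three proofs are deferred to Appendix A.

## 2. Preliminaries

The data are rational, and we scale them so that all $\lambda_i,\gamma_{ij},w_{ij}$ are integers. Arithmetic operations, comparisons, memory accesses and draws of a random index have unit cost. Logarithms are binary, and $n$ is assumed to be sufficiently large.

For a permutation $p$, *gap* $m$ lies between positions $m$ and $m+1$. Its width is $e_m=\eta_{p(m)p(m+1)}$ and its cut value is $c_m=\sum_{k\le m<l}w_{p(k)p(l)}$. We put $p(0)=p(n+1)=0$ and $\eta_{0i}=\eta_{i0}=c_0=c_n=0$. Exchanging the sums in (1) gives

$$F(p)=\sum_m c_me_m\tag{2}$$

(Palubeckis, 2015, Proposition 1). For a facility $r$, define

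$$t_r(m)=\sum_{j=1}^{m}w_{rp(j)}-\sum_{j=m+1}^{n}w_{rp(j)},\qquad x_m=\sum_{j<m}e_j,\qquad y_r(m)=\sum_{j<m}e_jt_r(j).$$

Note that $c_m=c_{m-1}-t_{p(m)}(m)$.

Let $\delta(p,k,l)$ be the change in $F$ when $p(k)$ is moved to position $l$, and let $\Delta(p,k,l)$ be the change when $p(k)$ and $p(l)$ are interchanged. We consider only $k<l$. Leftward insertions are handled by a second copy of the algorithm, run on the reversed permutation with $\Gamma$ transposed. The next statement rearranges Propositions 2 and 4 of Palubeckis (2015).

**Proposition 1.** *Let $k<l$, $r=p(k)$, $s=p(l)$, $r^\pm=p(k\pm1)$ and $s^\pm=p(l\pm1)$. Then*

$$\begin{aligned}\delta(p,k,l)={}&c_{k-1}(\eta_{r^-r^+}-e_{k-1})-c_ke_k+y_r(l)-y_r(k+1)\\&+\eta_{sr}t_r(l)+c_l(\eta_{sr}+\eta_{rs^+}-e_l).\end{aligned}\tag{3}$$

*Moreover, $\Delta(p,k,k+1)=\delta(p,k,k+1)$, and for $l\ge k+2$,*

$$\begin{aligned}\Delta(p,k,l)={}&c_{k-1}(\eta_{r^-s}+\eta_{sr^+}-e_{k-1})-c_ke_k-\eta_{sr^+}t_s(k-1)\\&+c_l(\eta_{s^-r}+\eta_{rs^+}-e_l)-c_{l-1}e_{l-1}+\eta_{s^-r}t_r(l)\\&+[y_r(l-1)-y_r(k+1)]-[y_s(l-1)-y_s(k+1)]\\&+2w_{rs}(x_{l-1}-x_{k+1}).\end{aligned}\tag{4}$$

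**Proof.** Transferring $r$ from the left to the right side of cut $m$ adds $t_r(m)$ to its value. Transferring $s$ in the other direction adds $-t_s(m)$. Doing both adds $t_r(m)-t_s(m)+2w_{rs}$.

The insertion removes gaps $k-1,k,l$. It creates the gaps $(r^-,r^+)$, $(s,r)$, $(r,s^+)$, with cut values $c_{k-1}$, $c_l+t_r(l)$, $c_l$. Gaps $k+1,\dots,l-1$ keep their widths and are crossed by $r$.

The interchange removes gaps $k-1,k,l-1,l$. It creates $(r^-,s)$, $(s,r^+)$, $(s^-,r)$, $(r,s^+)$, with cut values $c_{k-1}$, $c_{k-1}-t_s(k-1)$, $c_l+t_r(l)$, $c_l$. Gaps $k+1,\dots,l-2$ keep their widths and are crossed by both facilities. In both cases no other term of (2) changes. □

**Example 1.** For the instance and permutation in Example 1 of Palubeckis (2015), the terms of (4) give $\Delta(p,2,5)=60-112-0+0-108+100-8-32+32=-68$, the value reported there.

To break ties, we define the *key* of move $(k,l)$ as its change in $F$ plus $(kn+l)/(2n^2)$. The keys are distinct, and the move of smallest key is a best move.

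Put $B=\lceil\sqrt n\,\rceil$. We keep $p$ divided into *blocks*, which are strings of at most $B$ consecutive facilities. Initially there are $\lceil n/B\rceil$ blocks. To perform a move, we cut the blocks at the affected places and make each moved facility a new block. We then merge adjacent blocks of total size at most $B$ for as long as possible.

There are always $O(\sqrt n)$ blocks, and surviving blocks keep their relative order. The cuts of a move create $O(1)$ blocks, and each merge lowers the number of blocks. Hence $O(\sqrt n+T)$ blocks are created in $T$ iterations. A facility is *inner* if it is neither first nor last in its block.

If position $m$ belongs to a block starting at position $j$, then for every facility $r$,

$$\begin{gathered}x_m=x_j+\hat x(m),\qquad t_r(m)=t_r(j)+\hat t_r(m),\\ y_r(m)=y_r(j)+\hat x(m)t_r(j)+\hat y_r(m).\end{gathered}\tag{5}$$

Here $\hat x(m)=\sum_{h=j}^{m-1}e_h$, $\hat t_r(m)=2\sum_{h=j+1}^m w_{rp(h)}$ and $\hat y_r(m)=\sum_{h=j}^{m-1}e_h\hat t_r(h)$. These quantities depend only on $r$, the block and the offset $m-j$. We tabulate them in $O(nB)$ time per block.

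In each iteration, a sweep over the blocks computes $x_j,t_r(j),y_r(j)$ for all facilities $r$ and all block starts $j$, and then all $c_m$. This takes $O(n^{3/2})$ time. Afterwards any single move can be evaluated in constant time.

To avoid evaluating all moves, we use the following *listing problem*. An instance consists of a bound $\Lambda$ and vectors $a_{rs},b_{rs}\in\mathbb Q^5$, for *rows* $r$ and *columns* $s$ in $\{1,\dots,B\}$. A query supplies a vector $u_r\in[-\Lambda,\Lambda]^5$ for each row and a vector $v_s\in[-\Lambda,\Lambda]^5$ for each column. The answer lists the *negative pairs*, those with

$$f(r,s)=\langle a_{rs},u_r\rangle+\langle b_{rs},v_s\rangle<0.$$

The instance is *row-uniform* if $b_{rs}=b_r$ does not depend on $s$.

An algorithm has *cost* $(P,Q)$ if it always answers correctly and its expected time, including setup, is

$$O(B^2P+T'B^2/Q+\nu B)$$

on every fixed sequence of $T'$ queries, revealed one at a time, with $\nu$ negative pairs in total.

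**Proposition 2.** *Let block $I$ precede block $J$, and consider the moves with $r$ inner in $I$ and $s$ inner in $J$. In $O(\mu B^2)$ time one can build $\mu$ listing instances with the following property. As long as $I$ and $J$ survive, the moves whose keys are below a given key $\theta$ are exactly the negative pairs of $\mu$ queries, one per instance, computable in $O(\mu B)$ time. For interchanges one can take $\mu=1$. With row-uniform instances, one can take $\mu=3$ for insertions and $\mu=\kappa^3$ for interchanges.*

**Proof.** Let $I$ and $J$ currently start at positions $i$ and $j$, and put $\theta_k=\theta-(kn+j)/(2n^2)$. Substitute (5) into (4) for $t_s(k-1)$, $y_s(k+1)$, $t_r(l)$, $y_r(l-1)$, $x_{k+1}$ and $x_{l-1}$. The key minus $\theta$ becomes $f(r,s)$, with

$$\begin{aligned}u_r&=\big(1,\ c_{k-1},\ t_r(j),\ x_j-x_i,\ y_r(j)-y_r(k+1)-c_ke_k-\theta_k\big),\\ v_s&=\big(c_l,\ t_s(i),\ y_s(i)-y_s(l-1)-c_{l-1}e_{l-1}\big),\\ a_{rs}&=\big(a^0_{rs},\ \eta_{r^-s}+\eta_{sr^+}-e_{k-1},\ \eta_{s^-r}+\hat x(l-1),\ 2w_{rs},\ 1\big),\\ b_{rs}&=\big(\eta_{s^-r}+\eta_{rs^+}-e_l,\ \hat x(k+1)-\eta_{sr^+},\ 1\big).\end{aligned}$$

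Short vectors are padded with zeros. The number $a^0_{rs}$ collects the remaining hatted terms and $(l-j)/(2n^2)$. Since $r$ and $s$ are inner, $a_{rs}$ and $b_{rs}$ are determined by the two strings.

In the same way, (3) gives

$$\begin{aligned}u_r&=\big(1,\ t_r(j),\ c_{k-1}(\eta_{r^-r^+}-e_{k-1})-c_ke_k+y_r(j)-y_r(k+1)-\theta_k\big),\\ a_{rs}&=\big(a^0_{rs},\ \eta_{sr}+\hat x(l),\ 1\big),\qquad v_s=c_l,\qquad b_{rs}=\eta_{sr}+\eta_{rs^+}-e_l,\end{aligned}$$

with another constant $a^0_{rs}$. In both cases a fixed polynomial in $n$ and the largest absolute input value serves as $\Lambda$.

A pair can be *disabled*, whatever $b_{rs}$ is, by setting $a_{rs}=(1+\Lambda\|b_{rs}\|_1,0,0,0,0)$. It is then never negative, because the first coordinate of $u_r$ is 1. We can therefore pad an instance to size $B\times B$. We can also split the pairs into classes and make one instance per class, with all other pairs disabled.

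For insertions, divide $a_{rs}$ and $b_{rs}$ by $|b_{rs}|$ when this is nonzero, and classify by the sign of $b_{rs}$. This gives three row-uniform instances.

For interchanges, classify by the triple $(\gamma',\gamma'',\gamma''')=(\gamma_{s^-r},\gamma_{rs^+},\gamma_{sr^+})$. Within a class, $b_{rs}=b_r+b'_s$, where

$$b_r=\big(L_r,\ \hat x(k+1)-\lambda_{r^+},\ 1\big),\qquad b'_s=\big(\lambda_{s^-}+\lambda_{s^+}+\gamma'+\gamma''-e_l,\ -\lambda_s-\gamma''',\ 0\big).$$

After adding $\langle b'_s,v_s\rangle$ to the third coordinate of $v_s$, we can replace $b_{rs}$ by $b_r$. □

Both neighborhoods are explored by the same procedure.

**NE($p$)**

1. Update the blocks. Build the tables of new blocks and the instances of new block pairs. Perform the sweep.
2. Evaluate $n$ independent uniformly random moves. Let $\theta$ be their smallest key.
3. Evaluate every move for which $r$ and $s$ share a block or one of them is not inner.
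4. For each pair of blocks, list the moves with keys below $\theta$ by Proposition 2, and evaluate them.
5. Return the evaluated move of smallest key.

**Proposition 3.** *NE returns a best move. If the $\mu$ instances of each block pair are solved at cost $(P,Q)$ with $1\le P,Q\le\sqrt B$, then $T$ iterations take expected time $O(\mu n^2(P+T/Q))$.*

**Proof.** Every move of key at most $\theta$ is evaluated, so the output is the unique move of smallest key. In particular, the output does not depend on the random choices of the listing algorithms. Their queries are thus independent of those choices, and the cost bound applies after conditioning on the queries.

Altogether $O((\sqrt n+T)\sqrt n)$ block pairs occur. Their construction, the terms $B^2P$ and Steps 1–3 contribute $O(\mu P(n^2+Tn^{3/2}))$. Each iteration makes $O(\mu n)$ queries, which contribute $O(\mu n^2/Q)$.

Among the $N=\binom n2$ moves, the expected number with keys below $\theta$ is $\sum_{h=1}^N(1-h/N)^n\le N/(n+1)\le n$. The terms $\nu B$ therefore add $O(n^{3/2})$ per iteration. The claim follows from $PQ\le B$. □

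## 3. Interchange-based local search

In this section we solve the unrestricted listing problem. We first replace each query by points from small sets known in advance, using a standard sampling argument.

Let $h_1,\dots,h_B$ be affine functions on a cube $[-\Lambda,\Lambda]^D$ of constant dimension. Let $S$ be a sequence of $N$ independent uniformly random indices. Form the list of $N+2D$ equations $h_i=0$ for $i\in S$ and $z_j=\pm\Lambda$ for $1\le j\le D$. A *type* is a choice of $D$ entries of this list.

**Proposition 4.** *For a point $z$ of the cube, one can find in $N^{O(1)}$ time points $z^0,\dots,z^D$, called its roundings, whose convex hull contains $z$ and each of which is the unique solution of a type. Call an index $i$ spoiled if $h_i(z)\ge0$ but $h_i$ is negative at some rounding. If $S$ is independent of $z$ and of the functions, the expected number of spoiled indices is $O(B/\sqrt N)$.*

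**Proof.** Intersect the cube with the halfspaces $h_i\ge0$ for those $i\in S$ that satisfy $h_i(z)\ge0$. The resulting polytope contains $z$. By Carathéodory's theorem, $z$ lies in the convex hull of $D+1$ of its vertices, which we find by enumeration.

Fix a type and condition on the at most $D$ sample entries it uses. Its unique solution $z'$, if there is one, is then fixed. For $z'$ to be a vertex, the other entries must avoid the set $\{i:h_i(z')<0\le h_i(z)\}$. If this set has more than $B/\sqrt N$ elements, they do so with probability at most $e^{-(N-D)/\sqrt N}$.

There are at most $(N+2D)^D$ types. Hence, except with probability $O(1/\sqrt N)$, each vertex spoils at most $B/\sqrt N$ indices. □

We apply Proposition 4 twice. Both samples are drawn once, when the instance is set up.

*First stage.* Sample $N_1$ rows. For every column $s$, round $v_s$ with respect to the functions $v\mapsto\langle a_{rs},u_r\rangle+\langle b_{rs},v\rangle$, $r=1,\dots,B$. All columns share the same $R=\binom{N_1+10}{5}$ types.

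For a type $\rho$, let $u_\rho\in\mathbb Q^{25}$ be the concatenation of the vectors $u_r$ of the rows it uses, padded with zeros. The coefficient matrix of type $\rho$ in column $s$ does not depend on the query. Its solution is therefore $A_{s\rho}(u_\rho)$ for a fixed affine map $A_{s\rho}$. If the matrix is singular, we set $A_{s\rho}=0$.

A query is processed in six *passes*. The $j$-th pass uses the $j$-th rounding of each $v_s$, and we write $\rho(s)$ for its type.

*Second stage.* Independently sample $N_2=R^2N_1$ columns. For each row $r$ and type $\rho$, round the point $(u_r,u_\rho)\in\mathbb Q^{30}$ with respect to

$$g_{rs\rho}(u,\xi)=\langle a_{rs},u\rangle+\langle b_{rs},A_{s\rho}(\xi)\rangle,\qquad s=1,\dots,B.$$

Let $Y_{r\rho}$ be the set of its at most 31 roundings. The functions $g_{rs\rho}$ do not depend on the query, so $Y_{r\rho}$ is contained in a fixed set $Z_{r\rho}$ of $N_1^{O(1)}$ points. The setup, and the two stages of each query, take $BN_1^{O(1)}$ time.

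A pair $(r,s)$ is a *suspect* of a pass if $g_{rs\rho(s)}$ is negative at some point of $Y_{r\rho(s)}$.

**Proposition 5.** *For every negative pair $(r,s)$ there is a pass in which $g_{rs\rho(s)}(u_r,u_{\rho(s)})<0$, and the pair is a suspect of that pass. If a fixed query has $\nu$ negative pairs, each pass has $\nu+O(B^2/\sqrt{N_1})$ or fewer suspects in expectation.*

**Proof.** An affine function that is negative at a point is negative at one of its roundings. Applying this in each stage proves the first claim.

A suspect that is not a negative pair was spoiled in one of the stages. The first stage spoils $B\cdot O(B/\sqrt{N_1})$ pairs in expectation. Conditionally on the first sample, the second spoils $BR\cdot O(B/\sqrt{N_2})=O(B^2/\sqrt{N_1})$. □

The suspects can now be read from tables.

**Proposition 6.** *For arbitrary clearances and fixed $\varepsilon>0$, $T$ iterations with the interchange neighborhood take expected time*

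$$O\big(n^{2+\varepsilon}+Tn^2(\log\log n/\log n)^2\big).$$

**Proof.** We may assume $\varepsilon\le1/2$. Take $N_1=\lceil\log^4B\rceil$, so that $R$ and all $|Z_{r\rho}|$ are polylogarithmic in $B$. Let $q=\lfloor\beta\log B/\log\log B\rfloor$ for a small constant $\beta>0$. Divide the rows into groups of $q$ and the columns into strips of $Rq$, the last of each possibly being shorter.

For each group, strip and type $\rho$, build a table. An entry is indexed by a choice of $Y_{r\rho}$ for every row of the group and by a list of at most $q$ columns of the strip. It stores the pairs that would be suspects if these columns had type $\rho$. A table has $(\log B)^{O(q)}\le B^\varepsilon$ entries when $\beta$ is small enough. All tables are built in $O(B^{2+\varepsilon})$ time.

In a pass, split the columns of each strip by type, and then into lists of at most $q$. A strip yields at most $2R$ lists, so there are $O(B/q)$ lists in all. Encode each list as an integer. Do the same for the tuple of sets $Y_{r\rho}$ of each group and type. This takes $B\log^{O(1)}B$ time.

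One constant-time lookup for each group and list now locates all suspects, and we test them directly. By Proposition 5, a query takes expected time $O(B^2/q^2+\nu)$. The cost is thus $(B^\varepsilon,q^2)$, and Proposition 3 applies with $\mu=1$. □

## 4. Insertion-based local search

We now give a faster algorithm for row-uniform instances. Put

$$K=16^{\lfloor\alpha\sqrt{\log B}\rfloor},$$

where the constant $\alpha>0$ is fixed in Proposition 10. We use the two stages of Section 3 with $N_1=K^{18}$. All exponents hidden in $K^{O(1)}$ are absolute constants that do not depend on $\alpha$.

### 4.1. Reusing earlier queries

Two queries are easy to compare in row $r$ if they have the same vector $u_r$, because the terms $\langle a_{rs},u_r\rangle$ cancel. The next result, proved in Appendix A, creates this situation.

**Proposition 7.** *There is an absolute constant $\tau$ with the following property. For each query and row $r$, one can compute in $K^{O(1)}$ time $\tau$ numbered tasks. Each task consists of an anchor $\bar u\in\mathbb Q^5$ and of a vector $\xi_\rho\in\mathbb Q^{25}$ for every type $\rho$, and:*

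*(i) for each $\rho$, the $\tau$ points $(\bar u,\xi_\rho)$ lie in $\operatorname{conv}Y_{r\rho}$, and their convex hull contains $(u_r,u_\rho)$;*

*(ii) over all queries, the points $(\bar u,\xi_\rho)$ of row $r$ belong to a fixed set of size $K^{O(1)}$.*

In a given pass, define the *profile* $\varphi$ of a task of row $r$ and its *exception set* by

$$\varphi(s)=\langle b_r,A_{s\rho(s)}(\xi_{\rho(s)})\rangle,\qquad X(\varphi)=\{s:\langle a_{rs},\bar u\rangle+\varphi(s)<0\}.$$

The expression defining $X(\varphi)$ equals $g_{rs\rho(s)}(\bar u,\xi_{\rho(s)})$. Propositions 5 and 7 therefore give three facts.

- **(F1)** If $(r,s)$ is negative, then $s\in X(\varphi)$ for some task of row $r$ in some pass.
- **(F2)** If $s\in X(\varphi)$ for a task of row $r$, then $(r,s)$ is a suspect of the pass.
- **(F3)** There is an integer $C=K^{O(1)}$ such that each row has at most $C$ possible anchors and, for fixed $r$ and $s$, there are at most $C$ possible values of $\varphi(s)$.

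For two profiles $\varphi,\psi$ with the same row and anchor,

$$s\in X(\varphi)\ \text{ and }\ \psi(s)\le\varphi(s)\quad\Longrightarrow\quad s\in X(\psi).\tag{6}$$

An old profile with a short exception set thus settles all columns in which it does not exceed the current profile.

For each row, task number and anchor we keep a *history*, an initially empty sequence $\varphi_1,\dots,\varphi_H$ of profiles with their exception sets. Scanning all these sets would be too slow, so we select a few of them.

A *dyadic interval* is a set $\{i2^h+1,\dots,(i+1)2^h\}$ with integers $i,h\ge0$. As soon as a dyadic interval $G$ is contained in $\{1,\dots,H\}$, we choose at most $K^2$ of its profiles as *representatives*. A pair $(j,s)$ with $j\in G$ is *missed by $G$* if $\varphi_j(s)<\psi(s)$ for every representative $\psi$ of $G$. The choice is made in $K^2$ greedy steps, each minimizing the number of missed pairs.

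The *active* profiles are the representatives of the maximal dyadic intervals in $\{1,\dots,H\}$. A column $s$ is *new* for a task with profile $\varphi$ if $\varphi(s)<\psi(s)$ for all active $\psi$ in its history.

**Proposition 8.** *Suppose that only profiles with more than $B/K$ new columns are appended. Then every history has fewer than $2CK$ profiles, and at most $K^3$ of them are active.*

**Proof.** Consider the greedy choice for $G$. Suppose that column $s$ currently has $n_s$ missed pairs, and put $\omega=\sum_sn_s/(|G|B)$. Among the missed indices of column $s$, at least $n_s^2/2$ ordered pairs $(i,j)$ satisfy $\varphi_i(s)\le\varphi_j(s)$. Averaging over $i\in G$ shows that some profile removes at least

$$\frac{1}{2|G|}\sum_sn_s^2\ \ge\ \frac{\omega^2}{2}|G|B$$

missed pairs. Each step therefore raises $1/\omega$ by at least $1/2$, unless $\omega$ becomes zero. At the end, $\omega\le2/K^2$.

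Suppose that a history reaches length $H=2CK$. For large $B$ we have $4(1+\log H)\le K$. Dyadic intervals of equal length are disjoint, so the number of pairs missed by some interval is at most

$$(1+\log H)\,\frac{2HB}{K^2}\le\frac{HB}{2K}.$$

Fix $s$. Consider the indices $j$ such that $s$ was new when $\varphi_j$ was appended and no interval misses $(j,s)$. Let $j<j'$ be two of them. The index $j$ lies in a maximal dyadic interval of $\{1,\dots,j'-1\}$, and some representative $\psi$ of that interval has $\psi(s)\le\varphi_j(s)$. Hence $\varphi_{j'}(s)<\psi(s)\le\varphi_j(s)$. By (F3), there are at most $C$ such indices.

The appended profiles thus had at most $HB/(2K)+CB=HB/K$ new columns in total, contrary to the hypothesis. Finally, at most $K^2(1+\log(2CK))\le K^3$ profiles are active. □

### 4.2. Locating the new columns

It remains to find the new columns without examining all task–column pairs. We use two statements, both proved in Appendix A. The second is the counting method of Chan and Williams (2021), which builds on Abboud, Williams, and Yu (2015).

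**Proposition 9.** *Suppose that the stored profiles come from at most $2\tau C^2K^2$ passes and that each history has at most $K^3$ active profiles. In $BK^{O(1)}$ time one can assign 0–1 vectors of dimension $K^{O(1)}$ to the tasks and columns of a pass so that every task is orthogonal to all its new columns. The expected number of other orthogonal task–column pairs is $O(B^2/K^5)$, over random choices made afresh for this pass.*

**Proposition 10.** *Let two lists of $O(B)$ vectors in $\{0,1\}^{K^{O(1)}}$ be divided into $O(B/K^{1/4})$ groups of size at most $K^{1/4}$. If $\alpha$ is small enough, the number of orthogonal pairs between each group of the first list and each group of the second can be computed in total time $(B^2/\sqrt K)\log^{O(1)}B$.*

A pass is carried out as follows.

**PASS**

1. Compute the tasks and the vectors of Proposition 9. Group the tasks and the columns, and apply Proposition 10.
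2. If there are at most $(\tau+3)B^2/K$ orthogonal pairs, do the following and stop.
   - 2.1. In every pair of groups with a nonzero count, test $f(r,s)<0$ for each task, with row $r$, and each column $s$.
   - 2.2. For each task, with row $r$, test $f(r,s)<0$ for all $s\in X(\psi)$ and all active $\psi$ in its history.
3. Otherwise test all $B^2$ pairs. Compute the exception set and the new columns of every task. Call a task *eligible* if it has more than $B/K$ new columns and $|X(\varphi)|\le B/K^4$.
4. If at least $B/K$ tasks are eligible, append their profiles to their histories and choose the required representatives. Keep these tasks and the function $\rho(\cdot)$ of this pass.

We can now prove the main result.

**Proposition 11.** *For arbitrary flows, lengths and clearances, $T$ iterations with the insertion neighborhood take expected time*

$$n^2\,2^{O(\sqrt{\log n})}+\frac{Tn^2}{2^{\Omega(\sqrt{\log n})}}.$$

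*For the interchange neighborhood, the same bound holds with an additional factor $\kappa^3$.*

**Proof.** Let $(r,s)$ be negative, and take the pass and task given by (F1). If Step 3 is executed, the pair is found there. Otherwise it is found in Step 2.1 when $s$ is new, and in Step 2.2 by (6) when it is not. So the answers are always correct.

There are at most $\tau BC$ histories, and each receives at most one profile per pass. Step 4 appends either nothing or at least $B/K$ profiles. By Proposition 8, it appends profiles in at most $2\tau C^2K^2$ passes, as Proposition 9 requires. These passes and the setup take $B^2K^{O(1)}$ time in total.

In any pass, Step 1 takes $(B^2/\sqrt K)\log^{O(1)}B$ time. Step 2.1 examines $O(B^2/K)$ pairs of groups, each in $O(\sqrt K)$ time. Step 2.2 takes $O(B\cdot K^3\cdot B/K^4)=O(B^2/K)$ time.

It remains to account for passes that execute Step 3, at a cost of $O(B^2K^3)$, but append nothing. In such a pass at least one of the following events occurs:

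(a) more than $B/K$ tasks have $|X(\varphi)|>B/K^4$;

(b) there are more than $B^2/K$ orthogonal pairs in which the column is not new for the task.

Indeed, fewer than $B/K$ tasks are eligible. If (a) fails, at most $2B/K$ tasks have more than $B/K$ new columns. The total number of new columns is then at most $(\tau+2)B^2/K$. If (b) fails as well, the pass stops in Step 2.

Let the query have $\nu$ negative pairs. By (F2) and Proposition 5, the expectation of $\sum_\varphi|X(\varphi)|$ is $O(\nu+B^2/K^9)$. Event (a) makes this sum exceed $B^2/K^5$. By Markov's inequality, it has probability $O(K^5\nu/B^2+K^{-4})$. By Proposition 9, event (b) has probability $O(K^{-4})$. The expected cost of these executions of Step 3 is therefore $O(K^8\nu+B^2/K)$ per pass.

For large $B$ we have $K^8\le B$ and $\log^{O(1)}B\le K^{1/6}$. Row-uniform instances are thus solved at cost $(K^{O(1)},K^{1/3})$. Apply Proposition 3 with $\mu=3$ for insertions and $\mu=\kappa^3$ for interchanges. □

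## 5. A special case: sparse flows

For equal clearances, (3) and (4) have a simple geometric form wherever the flow between the two facilities vanishes.

We use the following result of Matoušek (1993). Let $N\le N'\le N^2$. A system of $N$ linear inequalities in five variables can be preprocessed in $O(N'^{1+\varepsilon})$ time so that any linear program over it, with $O(1)$ additional constraints, is solved in $(N/\sqrt{N'})\log^{O(1)}N$ time. With $N'=\lceil N^{4/3}\rceil$, the minimum of $N$ affine functions of four variables can thus be evaluated at $N$ points in $O(N^{4/3+\varepsilon})$ time, for any fixed $\varepsilon>0$.

**Proposition 12.** *Suppose that all clearances are equal and the nonzero flows are given as a list of at most $M$ entries, where $n\le M\le n^2$. For any permutation, without preprocessing, a best insertion can be found in $O(M\log^2n)$ time and a best interchange in $O(M^{2/3}n^{2/3+\varepsilon})$ time.*

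**Proof.** Absorb the clearance into the lengths. Sort the nonzero flows of each facility $r$ by position, and record $t_r$ and $y_r$ at these positions. After $O(M\log n)$ work, any move can be evaluated in $O(\log n)$ time.

Evaluate directly the $O(M)$ pairs $(k,l)$ with $l=k+1$ or $w_{p(k)p(l)}\ne0$. The other pairs with $k<l$ form $O(M)$ maximal *horizontal runs*, in which $k$ is fixed and the values of $l$ are consecutive. They also form $O(M)$ *vertical runs*, in which $l$ is fixed.

Along a horizontal run, $t=t_r(l)=t_r(l-1)$ is constant, and so is $y_r(l)-tx_l=y_r(l-1)-tx_{l-1}$. Along a vertical run, $t'=t_s(k)=t_s(k-1)$ and $y_s(k+1)-t'x_{k+1}$ are constant.

On a horizontal run, (3) becomes

$$\delta(p,k,l)=\text{const}+t\,(x_l+\lambda_{p(l)})+L_rc_l.$$

For every dyadic interval of positions, build the lower convex hull of the points $(x_l+\lambda_{p(l)},c_l)$. This takes $O(n\log n)$ time, since the points are sorted. A run splits into $O(\log n)$ dyadic intervals, and binary search finds the minimum on each. This proves the first bound.

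For interchanges, (4) becomes

$$\Delta(p,k,l)=\zeta+\zeta'+\big\langle(c_{k-1},\,L_r,\,t,\,x_k+\lambda_r),\ (L_s,\,c_l,\,x_l-\lambda_s,\,t')\big\rangle.\tag{7}$$

Here $\zeta$ and the first vector depend only on the horizontal run, while $\zeta'$ and the second vector depend only on the vertical run.

Let $\ell$ be the largest power of two not exceeding $n^2/M$. Cut all runs into pieces on dyadic intervals of length at most $\ell$. This can be done with $O(M\log n+n^2/\ell)=O(M\log n)$ pieces.

For two such intervals $I,J$, form a class consisting of the horizontal pieces $\{k\}\times J$ with $k\in I$ and the vertical pieces $I\times\{l\}$ with $l\in J$. Within a class, every horizontal piece crosses every vertical piece. Each remaining move is one of these crossings. A class has at most $2\ell$ pieces, and a piece belongs to $O(\log n)$ classes. The nonempty classes are found by sorting.

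By (7) and Matoušek's result, the minimum over a class of $N$ pieces takes $O(N^{4/3+\varepsilon})=O(N\ell^{1/3+\varepsilon})$ time. The total is $M\ell^{1/3+\varepsilon}\log^{O(1)}n$, which gives the second bound after rescaling $\varepsilon$. The computation identifies an optimal $k$, and a scan over $l$ recovers the move. □

## 6. Conclusions

An iteration of exact local search for the SRFLP does not need quadratic time once work is shared between iterations. The expected amortized saving is $2^{\Omega(\sqrt{\log n})}$ for insertions with any clearances and for interchanges with a bounded number of clearance values. For interchanges with unrestricted clearances we have proved only a saving of $(\log n/\log\log n)^2$.

We obtain a saving by a power of $n$ only for sparse flows with equal clearances, and we do not claim that any of the bounds is optimal. The constants in Sections 3 and 4 are very large, so those procedures should not be expected to compete on current benchmarks. We report no experiments. The insertion procedure of Section 5 needs only planar convex hulls and is the most suitable for implementation.

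## Appendix A. Proofs of Propositions 7, 9 and 10

**Proof of Proposition 7.** Let $\pi(u,\xi)=u$. Call a nonempty set $Y\subseteq Z_{r\rho}$ *independent* if the projections of its points are distinct and affinely independent. Then $|Y|\le6$, and $\pi$ is an affine bijection from $\operatorname{conv}Y$ to $\operatorname{conv}\pi(Y)$.

Let $\mathcal S$ be the family of simplices $\operatorname{conv}\pi(Y)$, over all $\rho$ and all independent $Y\subseteq Z_{r\rho}$. This family does not depend on the query and has $K^{O(1)}$ members. Fix a description of each member by $O(1)$ linear inequalities.

For each $\rho$, consider the probability vectors $(\omega_z)_{z\in Y_{r\rho}}$ with $\sum_z\omega_z\pi(z)=u_r$. They form a polytope, and one of them satisfies $\sum_z\omega_zz=(u_r,u_\rho)$. The vertices of this polytope are basic solutions, so their supports are independent.

List all independent $Y\subseteq Y_{r\rho}$ with $u_r\in\operatorname{conv}\pi(Y)$ as $Y_\rho^j$, $j=1,\dots,2^{31}$, repeating sets as necessary. Let $z^j_\rho$ be the point of $\operatorname{conv}Y_\rho^j$ that projects to $u_r$. By the preceding paragraph, the list is nonempty and $(u_r,u_\rho)$ is a convex combination of the points $z_\rho^j$.

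Intersect all members of $\mathcal S$ that contain $u_r$. Write $u_r=\sum_{i=0}^5\beta_i\bar u^i$ as a convex combination of vertices of this intersection. Each vertex solves five of the fixed inequalities as equations, so it belongs to a fixed set of size $K^{O(1)}$.

Task $(i,j)$ has anchor $\bar u^i$. Its point $(\bar u^i,\xi_\rho)$ is the point of $\operatorname{conv}Y_\rho^j$ that projects to $\bar u^i$. This point exists because $\operatorname{conv}\pi(Y_\rho^j)$ is one of the intersected simplices. We have $\tau=6\cdot2^{31}$ tasks.

For fixed $j$ and $\rho$, combining the task points with weights $\beta_i$ gives $z_\rho^j$, which proves (i). Each task point is determined by its anchor and an independent set, which proves (ii). All objects can be found by enumeration in $K^{O(1)}$ time. □

**Proof of Proposition 9.** Let $V_{s\rho}$ be the vector of the 130 coefficients of $A_{s\rho}$. A current profile has the form

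$$\varphi(s)=\langle U_{\rho(s)},V_{s\rho(s)}\rangle,\qquad U_\rho=b_r\otimes(\xi_\rho,1).$$

An active profile $\psi$, stored in a pass with type function $\rho'$, similarly satisfies $\psi(s)=\langle U'_{\rho'(s)},V_{s\rho'(s)}\rangle$.

Draw one fresh sample of $N_3=K^{16}R^4$ columns. For each pair of types $\sigma,\sigma'$, consider the linear functions

$$h_s(U,U')=\langle U,V_{s\sigma}\rangle-\langle U',V_{s\sigma'}\rangle,\qquad s=1,\dots,B.$$

For each task and each active $\psi$ in its history, scale $(U_\sigma,U'_{\sigma'})$ by a positive factor into $[-1,1]^{260}$ and round it by Proposition 4. Define

$$E=\{s:\ \rho(s)=\sigma,\ \rho'(s)=\sigma',\ h_s\ge0\text{ at every rounding}\}.$$

By convexity, $\varphi(s)\ge\psi(s)$ on $E$. So $E$ contains no new column of the task.

The set $E$ is determined by a *label*, consisting of the pass in which $\psi$ was stored, the pair $\sigma,\sigma'$, and the types of the roundings. There are $K^{O(1)}$ labels, and we use one coordinate for each. A column has a one at each label whose set contains it. A task has a one at each label it produced. These vectors are built in $BK^{O(1)}$ time, and each task is orthogonal to its new columns.

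Suppose that $s$ is orthogonal to a task but is not new for it. Then $\varphi(s)\ge\psi(s)$ for some active $\psi$, and $s$ was spoiled in the rounding for $\psi$, $\rho(s)$ and $\rho'(s)$. At most $\tau BK^3R^2$ points are rounded, and each spoils $O(B/\sqrt{N_3})$ columns in expectation. The total is $O(B^2/K^5)$. □

**Proof of Proposition 10.** We follow Chan and Williams (2021) and use three known results.

1. For $\epsilon>0$, one can construct in time polynomial in $D/\epsilon$ a multiset $\mathcal A\subseteq\{0,1\}^D$ such that the average of $(-1)^{\langle a,z\rangle}$ over $a\in\mathcal A$ has absolute value at most $\epsilon$ for every nonzero $z\in\{0,1\}^D$ (Alon, Goldreich, Håstad, & Peralta, 1992).
2. The polynomial $\Phi_k(t)=1-(1-t)^k\sum_{j=0}^{k-1}\binom{k+j-1}{j}t^j$, of degree $2k-1$, is congruent modulo $2^k$ to 0 at even integers and to 1 at odd integers (Beigel & Tarui, 1994).
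3. An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix with $O(\log N)$-bit integer entries can be multiplied in $N^2\log^{O(1)}N$ time (Coppersmith, 1982).

Let $D=K^{O(1)}$ be the dimension and take $\epsilon=1/(4\sqrt K)$. For a pair of groups, add up the averages of $(-1)^{\sum_ia_ix_iy_i}$ over its at most $\sqrt K$ vector pairs $(x,y)$. The result is within $1/4$ of the number of orthogonal pairs. It therefore suffices to count the triples $(x,y,a)$ for which $\sum_ia_ix_iy_i$ is odd.

Choose $k=O(\log K)$ with $2^k>\sqrt K\,|\mathcal A|$. The required count is

$$\sum_{x,y}\ \sum_{a\in\mathcal A}\Phi_k\Big(\sum_ia_ix_iy_i\Big)\ \bmod 2^k.$$

Expand the inner sum as a polynomial in the products $x_iy_i$. Both the expansion time and the number of monomials are $2^{O(\log^2K)}=B^{O(\alpha^2)}$. We fix $\alpha$ so that they are at most $B^{0.1}$.

Each monomial is a function of $x$ times a function of $y$, so its sum over a pair of groups factors into two sums, one for each group. All counts are therefore entries, modulo $2^k$, of one matrix product with outer dimensions $O(B/K^{1/4})$ and inner dimension at most $B^{0.1}$. The factors are built in $B^{1.1}\log^{O(1)}B$ time, and the third result gives the claimed bound. □

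## References

Abboud, A., Williams, R., & Yu, H. (2015). More applications of the polynomial method to algorithm design. In *Proceedings of SODA* (pp. 218–230).

Alon, N., Goldreich, O., Håstad, J., & Peralta, R. (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms, 3*(3), 289–304.

Beigel, R., & Tarui, J. (1994). On ACC. *Computational Complexity, 4*, 350–366.

Bentley, J. L., & Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms, 1*(4), 301–358.

Chan, T. M., & Williams, R. (2021). Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky. *ACM Transactions on Algorithms, 17*(1).

Clarkson, K. L. (1987). New applications of random sampling in computational geometry. *Discrete & Computational Geometry, 2*, 195–222.

Coppersmith, D. (1982). Rapid multiplication of rectangular matrices. *SIAM Journal on Computing, 11*(3), 467–471.

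Cravo, G. L., & Amaral, A. R. S. (2019). A GRASP algorithm for solving large-scale single row facility layout problems. *Computers & Operations Research, 106*, 49–61.

de Berg, M., Buchin, K., Jansen, B. M. P., & Woeginger, G. (2016). Fine-grained complexity analysis of two classic TSP variants. arXiv:1607.02725.

Fredman, M. L. (1976). New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing, 5*(1), 83–89.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry, 2*, 127–151.

Heragu, S. S., & Kusiak, A. (1988). Machine layout problem in flexible manufacturing systems. *Operations Research, 36*(2), 258–268.

Hungerländer, P., & Rendl, F. (2013). A computational study and survey of methods for the single-row facility layout problem. *Computational Optimization and Applications, 55*(1), 1–20.

Kothari, R., & Ghosh, D. (2013). Tabu search for the single row facility layout problem using exhaustive 2-opt and insertion neighborhoods. *European Journal of Operational Research, 224*(1), 93–100.

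Larsen, K. G., & Williams, R. (2017). Faster online matrix-vector multiplication. In *Proceedings of SODA*. arXiv:1605.01695.

Matoušek, J. (1993). Linear optimization queries. *Journal of Algorithms, 14*(3), 432–448.

Palubeckis, G. (2015). Fast local search for single row facility layout. *European Journal of Operational Research, 246*(3), 800–814.

Palubeckis, G. (2017). Single row facility layout using multi-start simulated annealing. *Computers & Industrial Engineering, 103*, 1–16.

Pammer, T., & Sinnl, M. (2025). A matheuristic for solving the single row facility layout problem. arXiv:2506.09793.

Sakuraba, C. S., & Yagiura, M. (2010). Efficient local search algorithms for the linear ordering problem. *International Transactions in Operational Research, 17*(6), 711–737.

Simmons, D. M. (1969). One-dimensional space allocation: An ordering algorithm. *Operations Research, 17*(5), 812–826.

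Williams, R. (2007). Matrix-vector multiplication in sub-quadratic time (some preprocessing required). In *Proceedings of SODA* (pp. 995–1001).
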